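# A SHORT PROOF OF SUPERQUADRATIC AND CUBIC RATES FOR ITERATES CONVERGING TO A SEMISTABLE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnet and Pietrus studied a second order method for the inclusion $0\in\varphi(z)+F(z)$. They showed that iterates converging to a semistable solution do so superquadratically if the second order term is asymptotically exact along the steps. The order is at least three if the error in that term is cubic in the step and $\varphi''$ is locally Lipschitz. We derive both rates at once from a four-term identity. For the first rate, $\varphi''$ need only exist at the solution. We also show that their accompanying existence theorem fails as printed, and prove it directly under the interiority assumption that their argument uses.

2020 *Mathematics Subject Classification*: 49J53, 47H04, 65K10.

*Key words and phrases*: variational inclusion, semistability, strong metric subregularity, rate of convergence.

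**1. Introduction.** This note concerns the main theorem of Burnet and Pietrus [3, Theorem 2], a second order counterpart of a result of Bonnans [1]. Given a function $\varphi:\mathbb R^q\to\mathbb R^q$ and a set-valued map $F:\mathbb R^q\rightrightarrows\mathbb R^q$, one looks for $z$ such that

$$0\in\varphi(z)+F(z).\tag{1}$$

The variational inequalities of [1] correspond to taking for $F$ the normal cone map of a closed convex set.

Under metric regularity and Lipschitz assumptions, Geoffroy, Hilout and Pietrus [6] obtained cubically convergent sequences satisfying

$$0\in\varphi(z_k)+\varphi'(z_k)s_k+\tfrac12\varphi''(z_k)s_k^2+F(z_{k+1}),\qquad s_k:=z_{k+1}-z_k.\tag{2}$$

Burnet and Pietrus allowed an approximate second order term,

$$0\in\varphi(z_k)+\varphi'(z_k)s_k+M_ks_k^2+F(z_{k+1}).\tag{3}$$

For sequences tending to a semistable solution $\bar z$, they derived superquadratic and cubic rates from conditions on $M_k$ of Dennis–Moré type [5]. Later work treats a Hummel–Seebeck scheme at semistable solutions [2], Newton-type methods under the same stability property [4, Section 6], and a Halley scheme under metric regularity [7].

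The only earlier proof of the theorem on (3) that we know is the one in [3], which has two stages. The first expands $\varphi$ at $z_k$, replaces $\varphi''(z_k)$ by $\varphi''(\bar z)$ using continuity, and extracts the superquadratic rate from the limit of a quotient. The second splits the remainder again, deduces $\|s_k\|/\|z_k-\bar z\|\to1$ from the first stage, and arrives at the cubic rate.

Our aim is to remove these steps. We subtract from $\varphi$ its Taylor polynomial at the fixed point $\bar z$, and measure everything against the larger of two consecutive errors. The residual then consists of four terms, each of which already has the required size. Neither rate is needed to prove the other, the step is only bounded from above, and no division occurs.

The ingredients are classical. Applying semistability to the residual of an iterate is the idea of [1], also followed in [3]. Absorbing the new error into the left-hand side of an estimate is standard for Newton's method (cf. [4, Section 6.1]). Taylor estimates centered at the solution appear, for instance, in the proof of [7, Theorem 3.1], and the remainder $f$ below occurs for another purpose in [3, Section 4]. Our contribution is the way they are combined.

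Section 2 fixes the terminology, and Section 3 proves the main theorem. Section 4, which is not needed for that proof, deals with the existence statement [3, Theorem 5]. We give a counterexample to its printed form and a direct proof when $0$ is an interior point of $\varphi(\bar z)+F(\bar z)$.

**2. Notation and preliminaries.** We write $\mathbb B(x,r)$ for the closed ball of radius $r$ about $x$, and put $\Gamma:=\varphi+F$. For a bilinear map $M$, the symbol $Ms^2$ means $M(s,s)$. The $M_k$ in (3), called matrices in [3], are understood to be bilinear maps, like $\varphi''(\bar z)$.

DEFINITION 1 (Bonnans [1]). A solution $\bar z$ of (1) is *semistable*, with constants $c_1,c_2>0$, if

$$\|z-\bar z\|\le c_2\|\delta\|\qquad\text{for all } z\in\mathbb B(\bar z,c_1)\text{ and }\delta\in\Gamma(z).$$

In the language of [4], $\Gamma$ is strongly metrically subregular at $\bar z$ for $0$.

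DEFINITION 2. Let $z_k\to\bar z$ and $e_k:=\|z_k-\bar z\|$. The convergence is *superquadratic* if $e_{k+1}=o(e_k^2)$, and *cubic* if $e_{k+1}=O(e_k^3)$.

Here $a_k=o(b_k)$ means that $\|a_k\|\le\varepsilon_kb_k$ for large $k$, with $\varepsilon_k\to0$. The same inequality with $(\varepsilon_k)$ bounded defines $O(b_k)$. In particular, vanishing terms are allowed.

Thus "cubic" means of order at least three, which is what is proved in [3]. A positive limit of $e_{k+1}/e_k^3$, as in [3, Definition 1], cannot be guaranteed. Indeed, for $\varphi(z)=z+z^5$, $F\equiv\{0\}$ and $M_k=0$, all hypotheses of Theorem 1 below hold at $\bar z=0$, and $z_{k+1}=4z_k^5/(1+5z_k^4)$.

Throughout, $\varphi$ is Fréchet differentiable near $\bar z$ and $\varphi'$ is Fréchet differentiable at $\bar z$. This is weaker than the $C^2$ assumption of [3]. Put

$$P(z):=\varphi(\bar z)+\varphi'(\bar z)(z-\bar z)+\tfrac12\varphi''(\bar z)(z-\bar z)^2,\qquad f:=\varphi-P.$$

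We recall the usual Taylor estimates as $z\to\bar z$:

$$f'(z)=o(\|z-\bar z\|),\qquad f(z)=o(\|z-\bar z\|^2),\tag{4}$$

and, if $\varphi''$ exists and is Lipschitz near $\bar z$,

$$f'(z)=O(\|z-\bar z\|^2),\qquad f(z)=O(\|z-\bar z\|^3).\tag{5}$$

Since $f'(z)=\varphi'(z)-\varphi'(\bar z)-\varphi''(\bar z)(z-\bar z)$, the first estimate in (4) is the definition of $\varphi''(\bar z)$. The others follow from the mean value inequality, because $f$ and $f'$ vanish at $\bar z$ and, in the Lipschitz case, $f''(z)=\varphi''(z)-\varphi''(\bar z)=O(\|z-\bar z\|)$.

**3. Convergence properties**

THEOREM 1 (cf. [3, Theorem 2]). *Suppose that $(z_k)$ satisfies* (3) *and tends to a semistable solution $\bar z$ of* (1). *Set $\Theta_k:=\left(\frac12\varphi''(\bar z)-M_k\right)s_k^2$.*

(i) *If $\Theta_k=o(\|s_k\|^2)$, the convergence is superquadratic.*

(ii) *If $\Theta_k=O(\|s_k\|^3)$ and $\varphi''$ is Lipschitz near $\bar z$, the convergence is cubic.*

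*Proof.* By (3),

$$r_k:=\varphi(z_{k+1})-\varphi(z_k)-\varphi'(z_k)s_k-M_ks_k^2\in\Gamma(z_{k+1}).\tag{6}$$

As $P$ is quadratic, $P(z_{k+1})-P(z_k)-P'(z_k)s_k=\frac12\varphi''(\bar z)s_k^2$. Substituting $\varphi=P+f$ therefore gives

$$r_k=\Theta_k+f(z_{k+1})-f(z_k)-f'(z_k)s_k.\tag{7}$$

Let $\rho_k:=\max(e_k,e_{k+1})$, so that $\rho_k\to0$ and $\|s_k\|\le2\rho_k$. By the hypothesis on $\Theta_k$ and by (4) or (5), each term on the right of (7) is $o(\rho_k^2)$ in case (i) and $O(\rho_k^3)$ in case (ii). Semistability gives $e_{k+1}\le c_2\|r_k\|$ for large $k$, so

$$e_{k+1}=o(\rho_k^2)\ \text{ in case (i)},\qquad e_{k+1}=O(\rho_k^3)\ \text{ in case (ii)}.\tag{8}$$

In either case $e_{k+1}\le\rho_k/2$ for large $k$. This forces $\rho_k=e_k$, and (8) becomes the assertion. ∎

The proof uses neither closedness of the values of $F$ nor finite dimension. It is valid word for word for maps between Banach spaces.

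COROLLARY 2. *Suppose that $(z_k)$ satisfies* (3) *and tends to a semistable solution $\bar z$ of* (1).

(i) *If $M_k\to\frac12\varphi''(\bar z)$, the convergence is superquadratic.*

(ii) *If $M_k=\frac12\varphi''(\bar z)+O(e_k)$ and $\varphi''$ is Lipschitz near $\bar z$, the convergence is cubic.*

*Proof.* We have $\Theta_k=o(\rho_k^2)$ in case (i) and $\Theta_k=O(\rho_k^3)$ in case (ii). The preceding proof used nothing more about $\Theta_k$. ∎

This contains [3, Corollary 3], where $O(e_k^2)$ is required in (ii). The weaker condition $O(e_k)$ also covers the method (2).

**4. Semistability and existence of iterates.** Theorem 1 takes the sequence as given. In [3, Theorem 5] it is assumed that $\bar z$ is semistable, $\operatorname{int}\Gamma(\bar z)\ne\emptyset$, $F$ has closed graph, and $\varphi''$ is $L$-Lipschitz on $\mathbb B(\bar z,c_1)$. The conclusion is that, for some $M>0$ and every $C>ML/6$, each $z_0$ close enough to $\bar z$ starts a sequence satisfying (2) and

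$$\|z_{k+1}-\bar z\|\le C\|z_k-\bar z\|^3\qquad(k\ge0).\tag{9}$$

The argument there rests on [3, Proposition 4], whose proof chooses a ball *centered at $0$* inside $\Gamma(\bar z)$. It thus uses the stronger assumption $0\in\operatorname{int}\Gamma(\bar z)$. With the printed assumption, the statement is false.

PROPOSITION 3. *Let $q=1$, let $\varphi(z)=-z-z^3$, and let $F$ be the normal cone map of $[0,\infty)$. The printed hypotheses of* [3, Theorem 5] *hold at $\bar z=0$, but* (2) *has no solution $z_1$ for any $z_0>0$.*

*Proof.* We have $F(0)=(-\infty,0]$, $F(z)=\{0\}$ for $z>0$, and $F(z)=\emptyset$ for $z<0$. Hence $F$ has closed graph, and $\Gamma(0)=(-\infty,0]$ contains $0$ and has nonempty interior. Every $\delta\in\Gamma(z)$ satisfies $|z|\le|\delta|$, so $0$ is semistable. Also, $\varphi''(z)=-6z$ is Lipschitz.

For $k=0$, the inclusion (2) reads

$$0\in-z_1-z_1^3+(z_1-z_0)^3+F(z_1).$$

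If $z_1<0$, the right-hand side is empty. If $z_1\ge0$, it contains only negative numbers, since $(z_1-z_0)^3<z_1^3$. ∎

Under the stronger assumption, the conclusion holds with $M=c_2$. No regularity theory or fixed point theorem is needed, because the solution itself is an admissible first iterate.

THEOREM 4 (Cubic convergence). *Let $\bar z$ be a semistable solution of* (1), *let $\varphi''$ be $L$-Lipschitz on $\mathbb B(\bar z,c_1)$, and let $C>c_2L/6$. Then, for all sufficiently small $\eta>0$:*

(i) *If $0\in\operatorname{int}\Gamma(\bar z)$ and $z_0\in\mathbb B(\bar z,\eta)$, the sequence $z_0,\bar z,\bar z,\dots$ satisfies* (2) *and* (9).

(ii) *With or without interiority, every sequence in $\mathbb B(\bar z,\eta)$ that satisfies* (2) *also satisfies* (9).

*Proof.* (i) The function

$$g(x):=\varphi(x)+\varphi'(x)(\bar z-x)+\tfrac12\varphi''(x)(\bar z-x)^2$$

is continuous at $\bar z$, and $-g(\bar z)=-\varphi(\bar z)\in\operatorname{int}F(\bar z)$. So for small $\eta$ we have $0\in g(x)+F(\bar z)$ for all $x\in\mathbb B(\bar z,\eta)$. This is (2) with $z_k=x$ and $z_{k+1}=\bar z$. The left-hand side of (9) is then zero.

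(ii) Put $a:=c_2L/6$. Take $\eta\le c_1$ so small that $4a\eta^2<1$ and $a(1-4a\eta^2)^{-3}\le C$. For $M_k=\frac12\varphi''(z_k)$, Taylor's formula shows that the residual (6) satisfies

$$\|r_k\|=\Big\|\int_0^1(1-t)\big(\varphi''(z_k+ts_k)-\varphi''(z_k)\big)s_k^2\,dt\Big\|\le\frac L6\|s_k\|^3.$$

Write again $e_k=\|z_k-\bar z\|$, and let $\sigma:=e_k+e_{k+1}$, so that $\|s_k\|\le\sigma\le2\eta$. Semistability yields $e_{k+1}\le a\sigma^3\le4a\eta^2\sigma$. Hence $e_k\ge(1-4a\eta^2)\sigma$, and so $e_{k+1}\le a\sigma^3\le Ce_k^3$. ∎
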